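# Optimal-Time Decision Trees for Non-Degenerate Polygons with a Common Point

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the task of identifying one of $k$ known shapes by asking whether chosen points lie in it. Arkin, Meijer, Mitchell, Rappaport and Skiena showed that $\lceil\lg k\rceil$ such probes suffice for simple polygons that have no overlapping edges and contain a given point in their interiors. For polygons with $n$ vertices in total, they constructed the decision tree in time $O(n\lg k)$ and gave a lower bound of $\Omega(n+k\lg k)$. We close this gap with a deterministic $O(n+k\lg k)$ algorithm. We then drop the common point. For open polygons without overlapping edges, we determine the exact worst-case height when $s$ points stab all the polygons, and we give a polynomial-time approximation scheme for the minimum height when the polygons are convex and fat. For distinct intervals on a line, we construct a minimum height tree in polynomial time, answering a question of the same authors.

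## 1. Introduction

A recognition system that works from a library of known shapes should inspect as little of an image as it can. Arkin et al. [1] formalized this as follows. A set $S$ of $k\ge2$ distinct *models* is given in fixed position, and exactly one of them is present. A *probe* at a point reports a *hit* if that model contains the point, and a *miss* otherwise. A *decision tree* is a binary tree with a probe at each internal node, in which different models reach different leaves. We write $H(S)$ for the minimum height of such a tree, so that $\lceil\lg k\rceil\le H(S)\le k-1$.

Except in Section 4, the models are simple polygons with $n$ vertices in total, regarded as open sets. The set $S$ is *non-degenerate* if no two edges overlap in a segment. A set of points *stabs* $S$ if each model contains one of them. Running times refer to the real RAM.

The main theorem of Ref. 1 (Theorems 1 and 2 there) concerns a non-degenerate set with a common interior point. It states that $H(S)=\lceil\lg k\rceil$, that an optimal tree can be built in time $O(n\lg k)$, and that building any tree takes time $\Omega(n+k\lg k)$. The two time bounds differ by a factor of order $\lg k$ once $n\ge k\lg k$.

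**Main results.** We show that the lower bound is the true complexity, and then extend the theorem to models with no common point.

- For non-degenerate polygons with a given common interior point, a tree of height $\lceil\lg k\rceil$ can be built deterministically in optimal time $O(n+k\lg k)$ (Theorem 1).
- For non-degenerate polygons stabbed by $s$ given points, $2\le s\le k$, a tree of height at most $s-1+\lceil\lg\lfloor(k+1)/s\rfloor\rceil$ can be built in time $O(sn+k\lg k)$. This height is the exact worst case for every such $k$ and $s$ (Theorem 2).
- For non-degenerate convex polygons of bounded fatness and any fixed $\epsilon>0$, a tree of height at most $(1+\epsilon)H(S)$ can be built in polynomial time (Theorem 3).
- For distinct intervals on a line, which may share endpoints, a tree of height $H(S)$ can be built in polynomial time (Theorem 4).

**Motivation.** The algorithm of Ref. 1 sorts all the crossings of the polygons with a ray from the common point. This can require $\Omega(n\lg k)$ comparisons, although the output has only $k-1$ probes. To be faster, we must keep the crossings of different polygons in separate lists. The difficulty is that the number of polygons covering a point is not monotone along the ray, and each trial point costs a search in many lists. We show that these searches can be charged to crossings that are discarded a few levels further down the tree.

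**Relation with previous work.** We know of no earlier improvement of the $O(n\lg k)$ bound. Subsequent work treats the identification of classes of models [2] and the problem with arbitrary tests. In the latter setting, the logarithmic ratio that Ref. 1 proves for the greedy heuristic is best possible up to a constant factor unless P = NP [6, 11].

For $s$ stabbing points, Ref. 1 states the height bound $s-1+\lceil\lg\lfloor k/(s-1)\rfloor\rceil$. It also proves that minimizing the height is NP-complete for non-degenerate unit squares. Brönnimann and Goodrich [5] obtained better trees for special classes by finding small stabbing sets. For non-degenerate fat convex polygons, combining the height bound with Chan's approximation scheme for stabbing [7] gives ratio $2+\epsilon$. For intervals, Ref. 1 gives an exact algorithm when there is a common point and a 3-approximation otherwise, and leaves the exact problem open.

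Several of our tools are borrowed. The halving argument along a ray is that of Ref. 1. We combine it with the doubling search of Bentley and Yao [3] and with Megiddo's device of resolving comparisons in batches through their median [12]. Selection in sorted arrays [9] is a monotone relative of our search problem. The separator in Section 3 follows Smith and Wormald [13] and Chan [7]. Dynamic programming over the occupied positions of one path of a search tree was used by Cicalese et al. [8] for searching in trees.

## 2. Polygonal Models with Few Stabbing Points

Let $S=\{P_1,\dots,P_k\}$ be non-degenerate. We identify a model with its index. Take a point $p$ as the origin, and consider the line $y=\eta$ for an infinitesimal $\eta>0$. This line contains no vertex. The abscissa at which it crosses an edge is an affine function of $\eta$, and non-degeneracy makes these functions distinct. We compare them lexicographically, and choose a numerical value of $\eta$ at the end.

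Let $X_i$ be the sorted array of abscissae at which the line crosses the boundary of $P_i$. The crossings of a simple polygon with a line can be sorted in linear time [10], so all the arrays are obtained in time $O(n)$. They are pairwise disjoint and have at most $n$ entries in total. Define

$$f_i(x)=|X_i\cap(x,\infty)|\bmod 2,\qquad F_R(x)=\sum_{i\in R}f_i(x)\quad(R\subseteq S).$$

If $x\notin X_i$, then $f_i(x)=1$ exactly when $(x,\eta)\in P_i$. The function $F_R$ is right-continuous, and each of its jumps is $\pm1$.

A *window* is an open interval $W=(\alpha,\beta)$. For $x\in W$, put

$$d_i(x)=\min\{|X_i\cap(\alpha,x]|,\ |X_i\cap(x,\beta)|\},\qquad D(R,W)=\max_{x\in W}\sum_{i\in R}(1+d_i(x))^{1/4}.$$

The quantity $D(R,W)$ is used only in the analysis. Note that $D(R,W)\ge|R|$.

Given the range of indices of $X_i\cap W$, we can locate $x\in W$ in $X_i$ as follows. Compare $x$ with the middle entry of the range. Then perform a doubling search [3] from the outer end of the half that contains $x$, and finish with binary search. This uses $O(1+\lg(1+d_i(x)))$ comparisons of the form "$y\le x$?", each taking constant time. We call it a *two-ended search*.

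**Lemma 1** *Let $W=(\alpha,\beta)$, and let $q$ be an integer with $F_R(\alpha)\ge q>F_R(\beta)$. Suppose the index range of $X_i\cap W$ is known for each $i\in R$. In time $O(D(R,W))$ we can find a point $z\in W\setminus\bigcup_{i\in R}X_i$ with $F_R(z)=q$, together with its position in each $X_i$, $i\in R$.*

**Proof.** Write $D=D(R,W)$. For any $x\in W$ and any $L\subseteq R$ of size $\ell\ge1$, concavity of the logarithm gives

$$\sum_{i\in L}\bigl(1+\lg(1+d_i(x))\bigr)\le\ell+4\ell\lg(D/\ell)\le4\ell\lg(2D/\ell).\tag{1}$$

We maintain an interval $(a,b)\subseteq W$, initially $W$, with $F_R(a)\ge q>F_R(b)$. For each $i\in R$ we run a two-ended search for the still unknown point $z$, which will lie in $(a,b)$. The comparison "$y\le z$?" is answered yes if $y\le a$ and no if $y\ge b$. Otherwise the search waits.

Every answer is correct for all points of the current interval $(a,b)$. Thus, when search $i$ finishes, $X_i$ has no entry in $(a,b)$, and $f_i$ has a known constant value there. We keep the sum of these values over all finished searches.

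After advancing every search as far as possible, we proceed in rounds. Let $L$ be the set of waiting searches and let $\ell=|L|$. A round has three steps.

1. Find a median $x$ of the $\ell$ entries on which these searches are waiting, in time $O(\ell)$ [4].
2. Compute $F_R(x)$ from the stored sum and a fresh two-ended search for $x$ in each $X_i\cap W$, $i\in L$.
3. Set $a=x$ if $F_R(x)\ge q$, and $b=x$ otherwise. Advance the waiting searches as far as possible.

Each round answers at least $\ell/2$ comparisons, so all searches eventually finish. We then take $z=(a+b)/2$. No entry lies in $(a,b)$, so $F_R(z)=F_R(a)\ge q$. Also $F_R(z)\le F_R(b)+1\le q$. Hence $F_R(z)=q$.

In retrospect, the interleaved searches were ordinary two-ended searches for $z$. By (1) with $x=z$, their total cost is $O(|R|\lg(2D/|R|))=O(D)$.

To bound the remaining work, note that $L$ only shrinks. For a power of two $M\le|R|$, consider the rounds with $M\le\ell<2M$. By (1) with $x=z$, the searches waiting at the first such round make $O(M\lg(2D/M))$ comparisons in all. Each of these rounds answers at least $M/2$ of them, so there are $O(\lg(2D/M))$ such rounds. By (1) applied to its median, each round costs $O(M\lg(2D/M))$. Summing $M\lg^2(2D/M)$ over the powers of two $M\le D$ gives $O(D)$. $\square$

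Now suppose that $p$ is interior to every model. We build a tree in which each node $v$ has a set $S_v$ of $k_v$ models and a window $W_v=(\alpha_v,\beta_v)$, subject to

$$f_i(\alpha_v)=1\quad\text{and}\quad f_i(\beta_v)=0\qquad\text{for all }i\in S_v.\tag{2}$$

The root has the set $S$ and the window $(0,\beta)$, where $\beta$ exceeds all crossings. A node with $k_v=1$ is a leaf. At any other node, Lemma 1 with $q=\lceil k_v/2\rceil$ supplies the probe $z_v$. The hit child receives the window $(z_v,\beta_v)$, and the miss child receives $(\alpha_v,z_v)$. Both children satisfy (2), and their index ranges are given by the positions of $z_v$. The tree has height $\lceil\lg k\rceil$.

A single node may be expensive. The next lemma shows that the total is small.

**Lemma 2** *Summing over the internal nodes of this tree,*

$$\sum_vD(S_v,W_v)\le4k\lceil\lg k\rceil+n.$$

**Proof.** For $i\in S_v$, let $\delta_i(v)$ count the entries of $X_i\cap W_v$ that lie outside the window of the child receiving $i$. At a leaf, let $\delta_i(v)=|X_i\cap W_v|$. Each entry is counted at most once, so $\sum_v\delta_i(v)\le|X_i|$. If $v=v_0,v_1,\dots$ is the path from $v$ to the leaf of $i$, define

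$$\phi_i(v)=\sum_{j\ge0}2^{-j}\delta_i(v_j).$$

Exchanging the order of summation gives

$$\sum_{v:\,i\in S_v}\phi_i(v)\le2|X_i|.\tag{3}$$

Fix an internal node $v$ and a point $x\in W_v$, and measure $d_i(x)$ in the window $W_v$. Siblings have disjoint windows, so the descendants of $v$ whose windows contain $x$ form a path $v=w_0,w_1,\dots$. For $i\in S_v$, let $j_i$ be the largest $j$ with $i\in S_{w_j}$. We claim that

$$d_i(x)\le\sum_{j=0}^{j_i}\delta_i(w_j)\le2^{j_i}\phi_i(v).\tag{4}$$

The second inequality follows from the definition of $\phi_i$. If $w_{j_i}$ is a leaf, the sum equals $|X_i\cap W_v|$, and the first inequality holds. Otherwise, the next window on the path of $i$ omits $x$. That window is therefore disjoint from one of $(\alpha_v,x]$ and $(x,\beta_v)$, and the sum counts every entry of $X_i$ in that part. This proves (4).

Few models have large $j_i$. Indeed, $|S_{w_j}|\le\lceil k_v/2^j\rceil\le2k_v/2^j$, because $j\le\lceil\lg k_v\rceil$. Consequently

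$$\sum_{i\in S_v}2^{j_i/2}\le\sum_{j\ge0}2^{j/2}\cdot\frac{2k_v}{2^j}<7k_v.$$

By (4) and the inequality of arithmetic and geometric means,

$$(1+d_i(x))^{1/4}\le2^{j_i/4}(1+\phi_i(v))^{1/4}\le\tfrac12\bigl(2^{j_i/2}+1+\phi_i(v)\bigr).$$

Since $x$ was arbitrary, we obtain

$$D(S_v,W_v)\le4k_v+\tfrac12\sum_{i\in S_v}\phi_i(v).$$

Finally, sum over $v$, using (3) and $\sum_vk_v\le k\lceil\lg k\rceil$. $\square$

**Theorem 1** *Given a non-degenerate set of $k$ simple polygons with $n$ vertices in total, and a point interior to all of them, a decision tree of height $\lceil\lg k\rceil$ can be constructed deterministically in time $O(n+k\lg k)$.*

**Proof.** The arrays and the index ranges at the root take time $O(n)$. By Lemmas 1 and 2, the tree takes time $O(n+k\lg k)$.

It remains to choose $\eta$. Each $z_v$ is a midpoint of affine functions of $\eta$, and so is itself affine in $\eta$. The tree is correct whenever three conditions hold:

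- $\eta>0$ is smaller than every positive ordinate of a vertex;
- consecutive entries of each $X_i$ are in the computed order;
- for each $v$ and each $i\in S_v$, the value $z_v$ lies strictly between its computed neighbors in $X_i$.

These are $O(n+k\lg k)$ strict linear inequalities in $\eta$. Each holds on an interval $(0,\eta_0)$ that can be found in constant time. We take $\eta$ to be half the smallest $\eta_0$. $\square$

**Remarks.**

1. The time matches the $\Omega(n+k\lg k)$ lower bound in Theorem 2 of Ref. 1.
2. Each probe avoids the boundaries of all models still under consideration, so Theorem 1 also holds for closed polygons. The next two theorems do use openness, which ensures that the models hit by a probe share an interior point.

We next replace the common point by $s$ stabbing points.

**Theorem 2** *Let $2\le s\le k$. Given a non-degenerate set of $k$ open simple polygons and $s$ points that stab it, a decision tree of height at most*

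$$s-1+\left\lceil\lg\left\lfloor\frac{k+1}{s}\right\rfloor\right\rceil$$

*can be constructed in time $O(sn+k\lg k)$. For every such $k$ and $s$, some instance requires this height.*

**Proof.** For $s\ge2$ and $h\ge s-1$, let $K(h,s)=s2^{h-s+1}+s-2$. The stated height is the least $h\ge s-1$ with $k\le K(h,s)$. We have $K(h,s)\le2^h$, since $2s-2\le2^{s-1}$ and $K(h+1,s)\le2K(h,s)$.

We show by induction on $h$ that height $h$ suffices for any set $R$ of at most $K(h,s)$ models stabbed by $s$ points. Assume $|R|\ge2$, and let $p$ be the stabbing point contained in the most models of $R$.

*Case 1: $p$ lies in at most $2^{h-1}$ models.* Probe at $p$. Theorem 1 handles the hit set with height at most $h-1$. The miss set is stabbed by $s-1$ points and has at most $\lfloor(1-1/s)K(h,s)\rfloor$ members. For $s=2$ this number is $2^{h-1}$, and Theorem 1 applies. For $s\ge3$ it equals $K(h-1,s-1)$, and induction applies.

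*Case 2: $p$ lies in more than $2^{h-1}$ models.* Take $p$ as the origin. Then $F_R(0)>2^{h-1}$, so Lemma 1 finds a probe that hits exactly $2^{h-1}$ models. Theorem 1 again handles the hit set.

If $h\ge s$, the miss set has at most $K(h,s)-2^{h-1}\le K(h-1,s)$ members, because $s\le2^{s-1}$. Induction applies.

If $h=s-1$, the miss set has $j\le2h-2^{h-1}\le h$ members. For $j\ge2$, it is stabbed by $j$ of the points, and $j\le K(j-1,j)$. Induction gives it height at most $j-1\le h-1$. For $j\le1$, no further probe is needed.

For the running time, we compute in time $O(sn)$ which stabbing points lie in which models, the arrays for each stabbing point, and a bound on $\eta$ that keeps those arrays sorted. Maintaining the number of remaining models at each point costs $O(sk)$. Case 1 occurs at most $s$ times and costs $O(k)$ each time. By Hölder's inequality, Case 2 costs

$$O\Bigl(\sum_{i\in R}(1+|X_i|)^{1/4}\Bigr)=O(|R|^{3/4}n^{1/4}),$$

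including the choice of $\eta$ for its probe. It at least halves $|R|$, since $|R|\le2^h$, so these costs sum to $O(n)$. The sets passed to Theorem 1 are disjoint and cost $O(n+k\lg k)$ in total.

For the lower bound, take $s$ mutually disjoint clusters of concentric squares, with cluster sizes differing by at most one. Put $u=\lfloor(k+1)/s\rfloor$. Any two clusters together contain at least $\max\{2,2u-1\}$ models. If the first $s-2$ probes miss, at least two clusters are untouched. Some outcome then needs $\lceil\lg\max\{2,2u-1\}\rceil=1+\lceil\lg u\rceil$ further probes. $\square$

**Remark.** This height never exceeds the bound in Theorem 4 of Ref. 1, and is sometimes one less. For $k=12$ and $s=3$ the two values are 4 and 5, so the earlier bound is not attained for every $k$ and $s$.

## 3. Approximating Optimal Trees for Fat Polygons

Theorem 2 describes the worst case. To approach the optimum on a particular instance, we concentrate on the path of the tree along which every probe misses.

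Let $J$ be a finite set of nonnegative integers, called *slots*. A *schedule* on $J$ assigns probes to some of the slots, and performs them in decreasing order of slot. A model is *caught* by the first probe that hits it. The schedule is *valid* for $R$ if, for every $j$, the set $R_j$ of models of $R$ caught in slot $j$ satisfies $H(R_j)\le j$, where $H(\emptyset)=0$. Its *residue* is the number of models of $R$ that are never caught. Passing to a subset of $R$ preserves validity and cannot increase the residue.

**Lemma 3** *$H(S)\le h$ if and only if some schedule on $\{0,\dots,h-1\}$ is valid for $S$ and has residue at most one.*

**Proof.** Given a tree of height at most $h$, put the probe at depth $u$ of its all-miss path in slot $h-1-u$. The hit subtree of this probe has height at most $h-1-u$, and at most one model reaches the end of the path.

Conversely, arrange the probes of a schedule along a path, and attach an optimal tree for $R_j$ as the hit subtree of slot $j$. That probe has depth at most $h-1-j$, so the height is at most $h$. $\square$

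Suppose that every subset of $S$ with a common point has a tree of height at most $\lambda$. Then the slots $j\ge\lambda$ impose no constraint, and we call them *free*. Define the *type* of $J$ to consist of $J\cap\{0,\dots,\lambda-1\}$ and the number of free slots in $J$. Schedules transfer between sets of the same type by relabeling the free slots in order.

Up to types, there are at most $3^\lambda(h+1)^2$ ways to choose $J\subseteq\{0,\dots,h-1\}$ together with a partition $J=J_1\sqcup J_2$. This number is polynomial when $\lambda=O(\lg k)$ and $h=O(k)$.

For non-degenerate polygons, Theorem 1 lets us take $\lambda=\lceil\lg k\rceil$. It also shows that a schedule is valid exactly when each slot $j$ catches at most $2^j$ models.

Fix $\gamma>0$. A convex polygon is *$\gamma$-fat* if it contains a disk of radius $\gamma$ times its diameter. Constants in this section may depend on $\gamma$.

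**Lemma 4** *Let $S$ consist of $k\ge2$ distinct $\gamma$-fat convex polygons, and let $r\ge10$. In polynomial time we can find a set $Z$ of $O(H(S)/\sqrt r)$ points and disjoint classes $C_1,\dots,C_g\subseteq S$ such that:*

1. *$Z$ stabs every model that is in no class;*
2. *each class is stabbed by at most $r$ computed points;*
3. *models from different classes do not intersect.*

**Proof.** Let $q$ be a point of a model of diameter at least $\rho$. Shrinking the model toward $q$ shows that it contains a disk of radius $\gamma\rho$ lying within distance $\rho$ of $q$. Hence, in any square grid of spacing $\gamma\rho$, the model contains a grid point within distance $\rho$ of $q$.

We first find a stabbing set $Y$. Choose a remaining model of least diameter $\rho$. By the observation above, $O(1)$ grid points stab all remaining models that meet it. Add these points to $Y$, delete those models, and repeat. The chosen models are pairwise disjoint, and $j$ disjoint models require $j-1$ probes. Thus at most $H(S)+1$ models are chosen, and $|Y|=O(H(S))$.

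Now consider a set $R$ of models stabbed by a set $Y'$ of $m$ points, starting with $(S,Y)$. If $m\le r$, make $R$ a class. Otherwise, find a smallest closed axis-parallel square containing at least $m/10$ points of $Y'$, and scale so that its side is 1. For $1\le\sigma\le2$, let $B_\sigma$ be the concentric square of side $\sigma$. Nine squares of side $2/3$ cover $B_2$, so each $B_\sigma$ contains between $m/10$ and $9m/10$ points of $Y'$.

Put $\rho=1/\sqrt m$. A given point is within $L_\infty$ distance $\rho$ of $\partial B_\sigma$ only for $\sigma$ in an interval of length $4\rho$. A sweep therefore finds a $\sigma$ for which at most $4\sqrt m$ points of $Y'$ are this close to $\partial B_\sigma$. These points stab every model of $R$ that meets $\partial B_\sigma$ and has diameter at most $\rho$. The larger models meeting $\partial B_\sigma$ are stabbed by the $O(\sqrt m)$ points of a grid of spacing $\gamma\rho$ that lie within distance $\rho$ of $\partial B_\sigma$.

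Add both sets of points to $Z$, and discard the models that meet $\partial B_\sigma$. Recur on the models inside $B_\sigma$ with the points $Y'\cap B_\sigma$, and on those outside with $Y'\setminus B_\sigma$. Properties 1–3 follow.

To bound $|Z|$, charge $O(1/\sqrt m)$ to each point of $Y'$ at this step. The values of $m$ seen by one point decrease geometrically and exceed $r$, so its total charge is $O(1/\sqrt r)$. $\square$

**Theorem 3** *Fix $\gamma>0$ and $0<\epsilon\le1$. For a non-degenerate set $S$ of open $\gamma$-fat convex polygons, a decision tree of height at most $(1+\epsilon)H(S)$ can be constructed in time $n^{O(1/\epsilon^3)}$.*

**Proof.** Write $H=H(S)$. Apply Lemma 4 with an integer $r=\Theta(1/\epsilon^2)$ large enough that $|Z|\le\epsilon H/2$. Put $t=\lceil2r/\epsilon\rceil$.

Let $\nu(c,J)$ be the least residue of a valid schedule for $C_c$ on $J$ that uses at most $t$ probes, each lying in some model of $C_c$. We need only one candidate probe in each of the $O(n^2)$ faces of the arrangement. For $J\subseteq\{0,\dots,2k\}$, exhaustive search therefore computes $\nu(c,J)$ in time $n^{O(t)}$. Define

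$$\mu(0,J)=0,\qquad\mu(c,J)=\min_{J=J_1\sqcup J_2}\bigl(\mu(c-1,J_1)+\nu(c,J_2)\bigr).$$

These values depend only on the type of $J$, so the table has polynomial size and can be filled in time $n^{O(t)}$. A probe hits models of at most one class. Thus $\mu(g,J)$ is the residue of a valid schedule for $S'=\bigcup_cC_c$, obtained by merging the schedules of the classes.

Let $h$ be the least integer with $h\ge\lambda$ and $\mu(g,\{0,\dots,h-1\})\le1$. We claim that $h\le(1+\epsilon/2)H$.

Take the schedule on $\{0,\dots,H-1\}$ supplied by Lemma 3. Assign each probe to the class that it hits, if any. This gives valid schedules for the classes, on disjoint sets of slots, with total residue at most one. At most $H/t$ classes receive more than $t$ probes. For each such class, replace its probes by its at most $r\le t$ stabbing points, placed in new slots numbered from $H$ upward. These slots are free, since $H\ge\lambda$, and the class now has residue zero. At most $rH/t\le\epsilon H/2$ slots are added, proving the claim.

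Finally, place the points of $Z$ in the free slots $h,\dots,h+|Z|-1$, ahead of the computed schedule. Every model that they miss belongs to $S'$. The combined schedule is therefore valid for $S$ and has residue at most one. Lemma 3, with the hit subtrees built by Theorem 1, yields a tree of height at most $h+|Z|\le(1+\epsilon)H$. $\square$

**Remark.** The theorem covers non-degenerate unit squares, for which exact minimization is NP-complete (Theorem 3 of Ref. 1).

## 4. Degenerate Arrangements of Intervals

On a line, a probe that misses separates the remaining models into two independent groups. Together with the bound on the number of slot types, this gives an exact algorithm, even when endpoints coincide.

**Theorem 4** *For any set $S$ of $k$ distinct nonempty intervals on a line, a minimum height decision tree can be constructed in time $O(k^{5+2\lg3})=O(k^{8.17})$.*

**Proof.** Number the endpoints and the open gaps they determine as $1,\dots,m$ from left to right, where $m\le4k+1$. Each model becomes an integer range $[l,r]$, and each probe becomes an integer. Among intervals with a common point, two binary searches identify $l$ and $r$. We may therefore take $\lambda=2\lceil\lg k\rceil$.

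We first handle sets with a common point, following Theorem 9 of Ref. 1. For $l_1\le l_2\le r_1\le r_2$, let $G(l_1,l_2,r_1,r_2)$ be the minimum height for the models with $l\in[l_1,l_2]$ and $r\in[r_1,r_2]$. This value is zero if there is at most one such model.

Otherwise, every informative probe cuts one of the two ranges into two consecutive parts, and every such cut is realized by a probe. Hence $G$ is one plus the minimum, over the $O(k)$ cuts, of the larger of the two resulting values. The table takes time $O(k^5)$.

For $0\le a<b\le m+1$, let $S(a,b)$ consist of the models with $a<l\le r<b$. Let $\mu(a,b,J)$ be the least residue of a valid schedule for $S(a,b)$ on $J$. Then $\mu(a,b,\emptyset)=|S(a,b)|$. For nonempty $J$, put $j=\max J$ and $J'=J\setminus\{j\}$. We claim that

$$\mu(a,b,J)=\min\Bigl\{\mu(a,b,J'),\ \min_{x,\ J'=J_1\sqcup J_2}\bigl(\mu(a,x,J_1)+\mu(x,b,J_2)\bigr)\Bigr\},$$

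where $x$ ranges over the integers with $a<x<b$ and $G(a+1,x,x,b-1)\le j$.

To see this, note that probes outside $(a,b)$ hit nothing and may be dropped. The first term covers schedules that leave slot $j$ empty. If slot $j$ holds $x$, it catches exactly the models of $S(a,b)$ that contain $x$. Validity in this slot is then the stated condition on $G$. The models left over are $S(a,x)\cup S(x,b)$. Each later probe can hit members of only one of these two sets, which induces a partition of the remaining slots.

Conversely, take valid schedules for $S(a,x)$ and $S(x,b)$ on disjoint subsets of $J'$, with probes in $(a,x)$ and $(x,b)$ respectively. They can be interleaved without changing what any probe catches. This proves the recurrence.

We evaluate it for all types of subsets of $\{0,\dots,k-1\}$, in order of increasing $|J|$. There are $O(k^3)$ triples $(a,x,b)$ and $O(3^\lambda k^2)$ partitions up to type. The time is therefore $O(k^{5+2\lg3})$.

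By Lemma 3, $H(S)$ is the least $h$ with $\mu(0,m+1,\{0,\dots,h-1\})\le1$. Tracing back through $\mu$ and $G$ produces the tree. $\square$

**Remark.** This answers the second open problem in Section 5 of Ref. 1. It also settles the question following Theorem 3 there: the problem for non-degenerate intervals is not NP-complete unless P = NP.

## 5. Conclusions

For non-degenerate polygons with a given common interior point, constructing an optimal decision tree takes $\Theta(n+k\lg k)$ time. The upper bound comes from shrinking the search window at each node and charging every search to crossings that are soon discarded. Without a common point, the all-miss path controls the height. This leads to an approximation scheme for non-degenerate fat convex polygons and an exact algorithm for intervals.

The following questions remain:

- Can the term $sn$ in Theorem 2 be reduced when $s$ is large?
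- Does Theorem 3 extend to degenerate arrangements, for example of axis-parallel squares?
- Is the minimum height computable in polynomial time for degenerate rectangles with a common point, as asked in Ref. 1?
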